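\documentclass[a4paper]{amsart}
\usepackage{geometry,amssymb,pifont}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathcal T}
\newcommand{\UDP}{\mathrm{UDP}}
\newcommand{\norm}[2]{\lVert#2\rVert_{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Optimal designs for the lasso cannot be told from non-identifiable ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lasso; Dantzig selector; Verifiable condition; Universal distortion property; Spark; Minimum distance; Lossless expander.}

\begin{abstract}
Can a polynomial-time test confirm that an $n\times p$ design is suitable for sparse regression? We require the test to accept the designs that satisfy the universal distortion property at the optimal sparsity level $n/\log p$. Under the standard hypothesis that the clique problem is not fixed-parameter tractable, such a test cannot even guarantee that $s$-sparse targets are identifiable, however slowly $s$ tends to infinity. Bounded $s$ is handled by exhaustive search, so this is sharp. For $p\le n^{1+\epsilon}$ the same holds as soon as $s$ grows faster than every power of $\log p$. As a consequence, the order of the nullspace property, the order of the compatibility condition, the spark, and the minimum distance of a linear code cannot be approximated within a factor $p^{1-\epsilon}$.
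\end{abstract}
\maketitle

\section{Introduction}
Guarantees for sparse regression come with a condition on the design, and a user would like to check that condition. Let
\[
y=X\beta^\star+\varepsilon,\qquad X\in\R^{n\times p},\quad n\le p,
\]
and suppose that $\norm\infty{X^\top\varepsilon}\le\lambda^0$. The lasso $\beta^\ell$ minimizes $\frac12\norm2{y-X\beta}^2+\lambda\norm1\beta$. De Castro \cite{dC} analyzed it under the \emph{universal distortion property} $\UDP(S_0,\kappa_0,\Delta)$, where $0<\kappa_0<1/2$. This property requires that
\begin{equation}\label{udp}
\norm1{\gamma_S}\le\Delta\sqrt{|S|}\,\norm2{X\gamma}+\kappa_0\norm1\gamma
\qquad\text{for all }\gamma\in\R^p\text{ and }|S|\le S_0 .
\end{equation}
For $\lambda>\lambda^0/(1-2\kappa_0)$, it yields the oracle inequality
\begin{equation}\label{oracle}
\norm1{\beta^\ell-\beta^\star}\le\frac{2}{1-\lambda^0/\lambda-2\kappa_0}\,
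\min_{1\le|S|\le S_0}\Big(\lambda\Delta^2|S|+\norm1{\beta^\star_{S^c}}\Big).
\end{equation}
He proved a companion bound in prediction, and similar bounds for the Dantzig selector when $\kappa_0<1/4$. His motivation was the search for conditions that can be verified efficiently, and he showed that \eqref{udp} follows from a bound on the distortion of the kernel of $X$.

\subsection{Our goal}
We ask how much can be verified about the designs that satisfy \eqref{udp}. To make the task as easy as possible, we only ask to separate two extreme situations. Fix a rational $\kappa_0\in(0,1/2)$, and let $c_0>0$ be the absolute constant defined after \eqref{dev}.

\begin{definition}
A design $X\in\mathbb Q^{n\times p}$ is \emph{good} if its columns have Euclidean norm at most $1$ and it satisfies $\UDP(S_0,\kappa_0,3)$ with
\[
S_0=c_0\kappa_0^2\,n/\log p .
\]
It is \emph{$s$-degenerate} if its kernel contains a nonzero vector with at most $s$ nonzero entries.
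\end{definition}

A normalized matrix of random signs is good with probability at least $0.9$, by \eqref{dev}. On a good design with Gaussian noise of level $\sigma$, the bound \eqref{oracle} gives the usual rate $\sigma s\sqrt{\log p}$ for all $s\le S_0$. When $p/n$ is at least a fixed power of $n$, no design has a larger sparsity level, up to a constant \cite{CDD}.

On an $s$-degenerate design, a whole line of $s$-sparse targets produces the same observations. Every estimator then has unbounded worst-case error, even without noise.

For fixed $s$, the two situations can be separated by inspecting all sets of $s$ columns. We prove that polynomial time allows nothing more.

\subsection{Framework}
Exhaustive search takes time $p^{O(s)}$, so NP-hardness is not to be expected when $s$ grows slowly. We use the usual hypothesis of parameterized complexity instead.

\begin{quote}
\textbf{(W)} No randomized algorithm decides, with error probability at most $1/3$, whether a graph on $N$ vertices has a clique of size $k$ in time $f(k)N^{O(1)}$ with $f$ computable.
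\end{quote}

Its deterministic version is $\mathrm{FPT}\ne\mathrm W[1]$. Both follow from the corresponding versions of the exponential time hypothesis \cite{CHKX}. Our tool is hashing that creates few collisions on every small set.

\begin{definition}
A finite family $(\pi_t)_{t\in B}$ of maps defined on a set $Y$ is \emph{$(K,\eta)$-lossless}, where $K$ is a positive integer, if
\[
\sum_{t\in B}|\pi_t(P)|\ge(1-\eta)\,|B|\,|P|\qquad\text{for all }P\subseteq Y\text{ with }|P|\le K .
\]
\end{definition}

\subsection{Opening schemes}
We attach to a $k$-tuple of vertices one short \emph{digest} $z_t$ for each \emph{seed} $t$. For each pair of positions, the seeds are grouped in blocks. A short \emph{opening} reveals the two vertices and determines the digests throughout a block. Write $[k]=\{1,\dots,k\}$.

\begin{definition}
Let $V$ be a finite set and $k\ge2$. A \emph{$(K,\eta)$-opening scheme} consists of:
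\begin{itemize}
\item finite sets $\T$ of seeds, $G$ of digests and $Y$ of openings, and two maps $u,v:Y\to V$;
\item for each $e\in[k]^2$, a partition $\mathcal P_e$ of $\T$ into blocks of size $b$, where $b$ does not depend on $e$, and maps $\pi_{e,t}:Y\to G$ for $t\in\T$.
\end{itemize}
They must satisfy two conditions.
\begin{enumerate}
\item[(O1)] For every $a\in V^k$ there is $(z_t)\in G^\T$ with the following property. For all $e=(i,j)$ and $B\in\mathcal P_e$, some $y\in Y$ has $u(y)=a_i$, $v(y)=a_j$, and $\pi_{e,t}(y)=z_t$ for all $t\in B$.
\item[(O2)] For all $e$ and $B\in\mathcal P_e$, the family $(\pi_{e,t})_{t\in B}$ is $(K,\eta)$-lossless.
\end{enumerate}
\end{definition}

Such a scheme turns a graph into a matrix whose kernel detects cliques.

\begin{theorem}\label{thm:matrix}
From a graph on $V$ and a $(K,\eta)$-opening scheme with $15k^2\eta<1$, one can compute in polynomial time a matrix $A$ with entries in $\{0,\pm1\}$. It has at most $k^2|\T||Y|$ columns, each with at most $2k^2b$ nonzero entries, and it has the following properties.
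\begin{enumerate}
\item[(a)] If the graph has a $k$-clique, then $Ax=0$ for a nonzero $0/1$ vector $x$ with at most $k^2|\T|$ ones. This uses only {\rm(O1)}.
\item[(b)] If it has none, then for all real vectors $x$ and all $|S|\le\eta K$,
\[
\norm1{x_S}\le2k^2\sqrt{|S|/b}\,\norm2{Ax}+15k^2\eta\,\norm1x .
\]
Moreover, over every field, each nonzero solution of $Ax=0$ has more than $\eta K$ nonzero entries.
\end{enumerate}
\end{theorem}

The idea of (b) is as follows. A kernel vector is a signed combination of openings in each block. If it is sparse, (O2) forces a typical digest in its support to come from a single opening in each of the $k^2$ blocks that contain the seed. The linear equations make these openings agree, and they spell out a clique.

The gap between (a) and (b) is large when $K$ is much larger than the number of seeds. We give two schemes with this feature.

\begin{theorem}\label{thm:schemes}
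Let $k=2^\nu\ge2$, let $\eta\in(0,1)$ be rational and let $r\ge2$ be an integer. There are numbers $C$ and $N_0$, computable from $k,\eta,r$, such that the following holds when $N=|V|\ge N_0$.
\begin{enumerate}
\item[(i)] In time $N^{O(1)}$ one can sample data that always satisfy {\rm(O1)} and form a $(K,\eta)$-opening scheme with probability at least $0.99$, where
\[
|\T|\le C,\qquad K\ge\tfrac12N^{1/(2\nu)},\qquad |G|\le|Y|\le k^2N^4 .
\]
\item[(ii)] In deterministic time $N^{O(r)}$ one can construct a $(K,\eta)$-opening scheme with
\[
|\T|\le C(\log N)^{4rk},\qquad K\ge N^{r-1},\qquad |G|\le|Y|\le N^{r+5/2} .
\]
\end{enumerate}
In both cases $b$ is a perfect square.
\end{theorem}

\section{Hardness of verification}
Fix $\epsilon\in(0,1)$ and a computable, nondecreasing, unbounded, integer-valued function $g\ge1$. It may grow as slowly as one likes. We assume that $g(p)\le\log\log p$ for large $p$, so that the two cases in each statement below exclude each other. The algorithms are only required to succeed for large $p$.

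\begin{theorem}\label{thm:main}
Assume {\rm(W)}. No randomized polynomial-time algorithm accepts every good design and rejects every $s$-degenerate design, each with probability at least $2/3$. This holds in each of the following regimes:
\begin{enumerate}
\item[(i)] $s=g(p)$ and $n\le p\le n^{g(p)}$;
\item[(ii)] $s=(\log p)^{g(p)}$ and $n\le p\le n^{1+\epsilon}$.
\end{enumerate}
\end{theorem}

\noindent\ding{71} Part (i) is sharp. For fixed $s$, the maximum of $\norm1{\gamma_S}$ over $|S|\le s$ and over the kernel vectors with $\norm1\gamma\le1$ is computed by $O(p^s)$ linear programs. Requiring it to be at most $\kappa_0$ accepts all good designs with $S_0\ge s$, and it guarantees exact recovery of $s$-sparse vectors by $\ell_1$-minimization.

\smallskip
\noindent\ding{71} The theorem concerns all sufficient conditions at once. Take any efficiently verifiable condition under which some estimator, tractable or not, has bounded error on $s$-sparse targets. That condition must reject designs on which the lasso has its usual rate up to sparsity $n/\log p$.

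\smallskip
Recall three standard measures of the quality of a design. The \emph{spark} is the smallest support size of a nonzero kernel vector. The \emph{nullspace property} of order $s$ requires $\norm1{\gamma_S}<\frac12\norm1\gamma$ for all nonzero $\gamma\in\ker X$ and $|S|\le s$. The \emph{compatibility constant} $\phi(s,L)$ of \cite{vdGB} is the infimum of $\sqrt{|S|}\,\norm2{X\gamma}/\norm1{\gamma_S}$ over $|S|\le s$ and $\gamma\neq0$ with $\norm1{\gamma_{S^c}}\le L\norm1{\gamma_S}$.

\begin{corollary}\label{cor}
Assume {\rm(W)} and fix $L>0$. None of the following can be approximated within a factor $p^{1-\epsilon}$ in randomized polynomial time: the spark, the largest order of the nullspace property, and the largest $s$ with $\phi(s,L)\ge1/6$.
\end{corollary}

The exponent cannot be improved, since these quantities are integers not exceeding $p$.

\subsection{Results for the sparsest vector}
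The soundness argument does not depend on the field, so it also applies to linear codes.

\begin{theorem}\label{thm:fields}
Given a matrix $A$ with $p$ columns and entries in $\{0,\pm1\}$, consider the problem of distinguishing between the following cases:
\begin{itemize}
\item $Ax=0$ for a nonzero $0/1$ vector with at most $s$ ones;
\item over every field, each nonzero solution of $Ax=0$ has more than $s'$ nonzero entries.
\end{itemize}
\begin{enumerate}
\item[(i)] Under {\rm(W)}, no randomized polynomial-time algorithm solves it for $s=g(p)$ and $s'=p^{1/g(p)}$. Moreover, when $s$ is part of the input and $s'=F(s)\ge s$, no randomized algorithm solves it in time $f(s)$ times a polynomial, for any computable $F$ and $f$.
\item[(ii)] If $\mathrm{FPT}\ne\mathrm W[1]$, no deterministic polynomial-time algorithm solves it for $s=(\log p)^{g(p)}$ and $s'=p^{1-\epsilon}$.
\end{enumerate}
\end{theorem}

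\noindent\ding{71} Over $\F_2$, part (i) says that the minimum distance of a code admits no fixed-parameter approximation, whatever the ratio. Part (ii) excludes the factor $p^{1-\epsilon}$ in polynomial time, for every $\epsilon>0$.

\smallskip
\noindent\ding{71} A basis of the lattice $\ker A\cap\mathbb Z^p$ can be computed in polynomial time. Its shortest nonzero vector has Euclidean length at most $\sqrt s$ in the first case and more than $\sqrt{s'}$ in the second. So (ii) also excludes the factor $p^{1/2-\epsilon}$ for the shortest vector problem in $\mathbb Z^p$.

\section{An overview of earlier results}
\subsection{The verifiable conditions}
The relaxations of Juditsky and Nemirovski \cite{JN} and of d'Aspremont and El Ghaoui \cite{dAEG} certify sparsity of order at most $\sqrt n$ when $p\ge2n$. Juditsky and Nemirovski also showed that their test certifies the square root of the true level on every matrix with the restricted isometry property (RIP).

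The same is true under the distortion hypothesis of \cite{dC}, which reads $\norm2\gamma\le\kappa_0S_0^{-1/2}\norm1\gamma$ on the kernel. It implies $\norm\infty\gamma\le\kappa_0S_0^{-1/2}\norm1\gamma$. This last inequality is checked by $p$ linear programs, and it gives the nullspace property of order $\sqrt{S_0}$.

Theorem \ref{thm:main} shows that nothing of the kind holds for $\UDP$ or for the compatibility condition. For these, the level that can always be verified is bounded.

\subsection{The results}
Table \ref{table} lists the closest lower bounds known to us. The notation $\mathrm{BPQP}$ stands for randomized quasi-polynomial time.

\begin{table}[ht]
\small
\begin{tabular}{|l|l||l|l|}
\hline
Reference & Quantity & Hypothesis & Excluded accuracy\\
\hline\hline
\cite{BDMS,TP,DF} & RIP, nullspace, compatibility & $\mathrm P\ne\mathrm{NP}$ & exact computation\\
\cite{Weed} & order of RIP & $\mathrm P\ne\mathrm{NP}$ & some constant factor\\
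\cite{WBP} & RIP of random designs & planted dense subgraph & order beyond $\sqrt n$\\
\cite{Bh} & distortion & $\mathrm{NP}\not\subseteq\mathrm{BPQP}$ & $2^{\log^{1-\epsilon}p}$\\
\cite{DMS,BGLR} & minimum distance, spark & $\mathrm{NP}\not\subseteq\mathrm{BPQP}$ & $2^{\log^{1-\epsilon}p}$\\
\cite{BBE,BCGR} & minimum distance & (W) & every constant factor\\
\hline\hline
This article & spark versus $\UDP$ & (W) & $g(p)$ versus $n/\log p$\\
This article & spark, minimum distance & $\mathrm{FPT}\ne\mathrm W[1]$ & $p^{1-\epsilon}$\\
\hline
\end{tabular}
\medskip
\caption{Lower bounds for verifying a design or a code.}\label{table}
\end{table}

Our hypothesis is stronger than $\mathrm P\ne\mathrm{NP}$, so our results do not supersede NP-hardness results for smaller factors. They are worst-case results, and they leave room for tests that accept only a subclass of the good designs. We do not know whether $s=g(p)$ can be reached in the regime $p\le n^{1+\epsilon}$.

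Several ingredients are borrowed. Encoding local consistency by linear equations on indicator vectors goes back to Arora, Babai, Stern and Sweedyk \cite{ABSS}. Soundness against short lists of assignments, in the parameterized setting, is the subject of \cite{GRS}. Our two schemes are modelled on Merkle's hash trees \cite{Merkle} and on the additive hashing of Bellare and Micciancio \cite{BM}, with lossless expanders in place of cryptographic hash functions. Lemma \ref{lem:leader} is a variant of the collision estimate of Berinde et al.\ \cite{BGIKS}. The new step is the use of opening schemes to exclude all kernel vectors whose support is at most $\eta K$, although $K$ far exceeds the number of seeds.

\appendix
\section{Appendix}
This appendix contains all the proofs. We start with two facts about lossless families.

\begin{lemma}\label{lem:compose}
If $(\pi_t)$ is $(K,\eta)$-lossless on $Y$, then it is so on every subset of $Y$, and $(\pi_t\times\mathrm{id})$ is $(K,\eta)$-lossless on $Y\times Y'$. If $(\pi'_{t'})$ is $(K,\eta')$-lossless on the target of the maps $\pi_t$, then $(\pi'_{t'}\circ\pi_t)_{(t,t')}$ is $(K,\eta+\eta')$-lossless.
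\end{lemma}

\begin{proof}
The claim on subsets is immediate. For the product, apply the definition to each slice of $P$ and add. For the composition, apply it to $\pi_t(P)$ and then to $P$, and use $(1-\eta)(1-\eta')\ge1-\eta-\eta'$.
\end{proof}

\begin{lemma}\label{lem:leader}
Let $(\pi_t)_{t\in B}$ be $(K,\eta)$-lossless on a finite set $Y$, with $|B|=b$, and let $\mu:Y\to[0,\infty)$. Order $Y$ by nonincreasing $\mu$, and call the first element of a nonempty fiber $\pi_t^{-1}(z)$ its \emph{leader}. Let $\rho(t,z)$ be the sum of $\mu$ over the other elements of that fiber. If $Z_t$ are sets with $|Z_t|\le\eta K$, then
\[
\sum_{t\in B}\sum_{z\in Z_t}\rho(t,z)\le3\eta b\sum_{y\in Y}\mu(y).
\]
\end{lemma}

\begin{proof}
Let $c(y)$ be the number of $t\in B$ such that $\pi_t(y)\in Z_t$ and $y$ is not the leader of its fiber under $\pi_t$. The left-hand side equals $\sum_yc(y)\mu(y)$. The function $\mu$ is a nonnegative combination of indicators of initial segments of $Y$. It therefore suffices to show that $\sum_{y\in P}c(y)\le3\eta b|P|$ for each initial segment $P$.

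Suppose that $|P|\le K$. A fiber that meets $P$ has its leader in $P$, so $P$ contains exactly $|P|-|\pi_t(P)|$ non-leaders for $\pi_t$. Summing over $t$ gives at most $\eta b|P|$.

Suppose that $|P|>K$. Split $P$ into at most $2|P|/K$ sets $P'$ of size at most $K$. The number of $y\in P'$ with $\pi_t(y)\in Z_t$ is at most $|Z_t|+|P'|-|\pi_t(P')|$. Summing over $t$ and $P'$ gives at most $(2|P|/K)\,b\eta K+\eta b|P|=3\eta b|P|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Call $y\in Y$ \emph{admissible} for $e=(i,j)$ if either $i=j$ and $u(y)=v(y)$, or $i\ne j$ and $u(y),v(y)$ are adjacent. The graph has no loops. The columns of $A$ are the triples $(e,B,y)$ with $B\in\mathcal P_e$ and $y$ admissible for $e$. For $t\in\T$ and $z\in G$, put
\[
F_e(t,z)=\{\text{columns }(e,B,y):\ t\in B,\ \pi_{e,t}(y)=z\}.
\]
A column $(e,B,y)$ belongs to exactly $b$ of these sets, one for each $t\in B$.

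For each $(t,z)$ and each unordered pair $e\ne e'$, the matrix has the following rows, which we say are \emph{labelled} by $(t,z)$.
\begin{enumerate}
\item[(R1)] The linear form $\sum_{c\in F_e(t,z)}x_c-\sum_{c\in F_{e'}(t,z)}x_c$.
\item[(R2)] If $e$ and $e'$ have the same first coordinate, then for each $w\in V$, the same form with both sums restricted to the columns with $u(y)=w$. If they have the same second coordinate, we use $v(y)=w$ instead.
\end{enumerate}
For given $t$ and $e'$, a column $(e,B,y)$ appears in at most two rows. Hence it has at most $2k^2b$ nonzero entries.

\smallskip
\noindent\ding{71} \emph{Proof of (a).} Let $a=(a_1,\dots,a_k)$ be a clique. For each $(e,B)$, choose the opening given by (O1), which is admissible. Let $x$ be the indicator of the chosen columns. For all $t$ and $e=(i,j)$, the set $F_e(t,z)$ contains no chosen column if $z\ne z_t$. It contains exactly one if $z=z_t$, and that one has $u(y)=a_i$ and $v(y)=a_j$. So every row vanishes at $x$.

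\smallskip
\noindent\ding{71} \emph{Proof of (b).} We treat two cases together: $\R$ with its usual absolute value, and an arbitrary field with $|\xi|=1$ for all $\xi\ne0$. In both cases we write $\norm1x=\sum_c|x_c|$, and we only use the triangle inequality.

Fix $x$ and a set $S$ of at most $\eta K$ columns. Let $Z_t$ be the set of $z$ such that $S$ meets $F_e(t,z)$ for some $e$. Then
\begin{equation}\label{Z}
|Z_t|\le|S|\le\eta K,\qquad\sum_{t\in\T}|Z_t|\le b|S| .
\end{equation}
For each $(e,B)$, apply Lemma \ref{lem:leader} to the admissible openings with $\mu(y)=|x_{(e,B,y)}|$. This defines a leader in each nonempty $F_e(t,z)$. Let $m_e(t,z)$ be the absolute value of $x$ at the leader, and let $\rho_e(t,z)$ be the sum of the absolute values at the other elements. Both are zero if the set is empty. Adding the conclusions of the lemma over all $(e,B)$, we obtain
\begin{equation}\label{residual}
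\sum_{t\in\T}\sum_{z\in Z_t}\sum_e\rho_e(t,z)\le3\eta b\,\norm1x .
\end{equation}

Now fix $(t,z)$. Put $\rho=\max_e\rho_e$, and let $\alpha$ be the largest absolute value of an entry of $Ax$ in a row labelled by $(t,z)$. We claim that
\begin{equation}\label{onesmall}
m_e\le\alpha+2\rho\qquad\text{for at least one }e .
\end{equation}
This is clear if some $F_e(t,z)$ is empty. Otherwise let $y_e$ be the opening of the leader of $F_e(t,z)$. Suppose that $u(y_{(i,j)})=u_i$ depends only on $i$ and $v(y_{(i,j)})=v_j$ depends only on $j$. Admissibility then gives $u_i=v_i$, and shows that $u_i$ is adjacent to $v_j=u_j$ for $i\ne j$. This is a $k$-clique, which is excluded.

Hence there are $e\ne e'$ with a common coordinate whose leaders carry different vertices in that coordinate. Take the row (R2) indexed by $e,e'$ and by the vertex carried by $y_e$. It involves the leader of $F_e(t,z)$ but not the leader of $F_{e'}(t,z)$. Therefore $m_e\le\alpha+\rho_e+\rho_{e'}$, which proves \eqref{onesmall}.

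Take $e$ as in \eqref{onesmall}. For any other $e''$, the row (R1) for $e,e''$ gives
\[
m_{e''}\le\alpha+m_e+\rho_e+\rho_{e''}\le2\alpha+4\rho .
\]
Consequently $\sum_{c\in F_{e''}(t,z)}|x_c|\le2\alpha+5\rho$ for every $e''\in[k]^2$, including $e$. Sum this over $e''$, $t$ and $z\in Z_t$. Every column of $S$ is counted $b$ times, so \eqref{residual} yields
\begin{equation}\label{key}
b\,\norm1{x_S}\le2k^2\sum_{t\in\T}\sum_{z\in Z_t}\alpha(t,z)+15k^2\eta b\,\norm1x .
\end{equation}

Over $\R$, distinct pairs $(t,z)$ label distinct rows. By \eqref{Z} and the Cauchy--Schwarz inequality, the double sum is at most $\sqrt{b|S|}\,\norm2{Ax}$. This proves the first assertion.

Over an arbitrary field, suppose that $Ax=0$ and that the support $S$ of $x$ has at most $\eta K$ elements. Then \eqref{key} reads $|S|\le15k^2\eta|S|$, so $x=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schemes}(i)]
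Let $M$ be the least power of two with $M\ge N^{1/\nu}$. Put
\[
K=\lfloor\sqrt M\rfloor,\qquad\eta_0=\frac\eta{2\nu+2},\qquad D=\Big\lceil\frac{2(\nu+2)}{\eta_0}\Big\rceil .
\]
Choose independent uniformly random maps $\chi_\tau:V\to[M]$ and $\varphi_\tau:[M]^2\to[M]$ for $\tau\in[D]$.

We check that both families are $(K,\eta_0)$-lossless with high probability. Each domain has at most $M^{\nu+1}$ elements. Fix a subset $P$ of size $l\le K$, and reveal the $Dl$ values of the maps on $P$ one at a time. Given the past, a value repeats an earlier value of the same map with probability at most $l/M\le M^{-1/2}$. So more than $\eta_0Dl$ repetitions occur with probability at most $2^{Dl}M^{-\eta_0Dl/2}$. By a union bound, each family fails with probability at most
\[
\sum_{l\ge1}\big(M^{\nu+1}\,2^D\,M^{-\eta_0D/2}\big)^l\le\sum_{l\ge1}(2^D/M)^l .
\]
This is below $0.005$ for large $N$.

Take two complete binary trees of depth $\nu$, each with its leaves numbered by $[k]$. A seed $t$ assigns an element of $[D]$ to each node of both trees, so $|\T|=D^{4k-2}$. Given $a\in V^k$ and $t$, we give a value to every node. A leaf numbered $i$ with seed $\tau$ receives $\chi_\tau(a_i)$. An inner node with seed $\tau$ receives $\varphi_\tau$ of the values of its two children. The digest $z_t\in G=[M]^2$ is the pair of root values.

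For $e=(i,j)$, consider the path from leaf $i$ to the root in the first tree, and the path from leaf $j$ to the root in the second. Two seeds lie in the same block of $\mathcal P_e$ if they agree outside these paths. Thus $b=D^{2\nu+2}$.

An opening consists of two vertices $u,v$ and of a value in $[M]$ for each of the $2\nu$ nodes whose sibling lies on one of the paths. So $Y=V^2\times[M]^{2\nu}$ and $|Y|\le k^2N^4$. The map $\pi_{e,t}$ evaluates both paths upwards from these data, using the seeds on the paths, and returns the two root values.

The true values of those $2\nu$ nodes depend only on seeds outside the paths. They are therefore constant on each block, which proves (O1). On a block, $\pi_{e,t}$ is a composition of $2\nu+2$ steps, each with its own free seed. Each step applies $\chi_\tau$ to one coordinate, or $\varphi_\tau$ to two coordinates, and keeps the others. Lemma \ref{lem:compose} gives (O2).
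\end{proof}

For the second scheme we use the expanders of Guruswami, Umans and Vadhan \cite[Theorem 3.3]{GUV}. Let $W$ be the space of polynomials of degree less than $d$ over $\F_q$, let $E$ be an irreducible polynomial of degree $d$, and let $h\ge2$ and $m\ge1$ be integers. For $\tau\in\F_q$ and $f\in W$, define
\[
\psi_\tau(f)=\big((f^{h^i}\bmod E)(\tau)\big)_{0\le i<m}\in\F_q^m .
\]
Their theorem states that
\begin{equation}\label{guv}
\sum_{\tau\in\F_q}|\psi_\tau(P)|\ge\big(q-(d-1)(h-1)m\big)|P|\qquad\text{for all }P\subseteq W\text{ with }|P|\le h^m .
\end{equation}
When $q$ and $h$ are powers of two, the maps $\psi_\tau$ are $\F_2$-linear, an observation used by Cheraghchi \cite{Ch}.

\begin{proof}[Proof of Theorem \ref{thm:schemes}(ii)]
Let $Q$ be the least power of two with $Q\ge2(r+2)^2\lceil\log_2N\rceil^2/\eta$. Put $q=Q^r$ and $h=Q^{r-1}$. Let $l$ be the least integer with $q^l\ge N$, and put
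\[
m=rl,\qquad d=m+l+1,\qquad K=h^m=q^{(r-1)l}\ge N^{r-1}.
\]
Since $l\le\lceil\log_2N\rceil$, we have $dmh/q\le\eta/2$. By \eqref{guv}, the family $(\psi_\tau)$ is $(K,\eta/2)$-lossless. Note that $q=O((\log N)^{2r})$, with a constant depending on $r$ and $\eta$, and that $q^l<qN$. In particular $|W|=N^{O(r)}$, so $E$ and all the objects below can be found by enumeration.

We first put these maps in additive form. Let $W^*$ be the dual of $W$ over $\F_2$. Let $\mathcal N\subseteq W^*$ be the set of forms that factor through some $\psi_\tau$, so that $|\mathcal N|\le q^{m+1}$. Choose greedily a maximal subspace $U\subseteq W^*$ with $U\cap\mathcal N=\{0\}$. By maximality $U+\mathcal N=W^*$, whence $|U|\ge q^{d-m-1}=q^l\ge N$.

Let $G\subseteq W$ be the annihilator of $U$. It has index at least $N$, and $|G|\le q^{m+1}$. Moreover $\psi_\tau(G)=\psi_\tau(W)$ for every $\tau$. Otherwise some nonzero form factoring through $\psi_\tau$ would vanish on $G$, and would belong to $U\cap\mathcal N$.

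Choose elements $\iota(w)\in W$, for $w\in V$, in distinct cosets of $G$. Choose $\theta_\tau(w)\in G$ such that $\psi_\tau(\theta_\tau(w))=\psi_\tau(\iota(w))$. The map $(f,w)\mapsto f+\iota(w)$ is injective on $G\times V$, and
\[
\psi_\tau\big(f+\theta_\tau(w)\big)=\psi_\tau\big(f+\iota(w)\big).
\]
So on any subset of $G\times V$, the map $(f,w)\mapsto f+\theta_\tau(w)$ takes at least as many values as $(f,w)\mapsto\psi_\tau(f+\iota(w))$. It follows that the maps $(f,w)\mapsto f+\theta_\tau(w)$ form a $(K,\eta/2)$-lossless family from $G\times V$ to $G$.

Now let $\T=\F_q^k\times\F_q^k$, with elements $t=(\tau,\tau')$. For $e=(i,j)$, a block is obtained by fixing all coordinates except $\tau_i$ and $\tau'_j$, so $b=q^2$. Put $Y=G\times V\times V$ and
\[
\pi_{e,t}(f,u,v)=f+\theta_{\tau_i}(u)+\theta_{\tau'_j}(v).
\]
Lemma \ref{lem:compose} gives (O2). For (O1), take
\[
z_t=\sum_{i'\in[k]}\theta_{\tau_{i'}}(a_{i'})+\sum_{j'\in[k]}\theta_{\tau'_{j'}}(a_{j'}),
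\]
and let $f$ be the sum of the terms with $i'\ne i$ and $j'\ne j$. This sum is constant on each block. Finally $|\T|=q^{2k}$, and $|Y|\le q^{r+1}N^{r+2}\le N^{r+5/2}$ for large $N$.
\end{proof}

It remains to normalize the matrix and to reduce its number of rows. We use the matrix deviation inequality of Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}. If $\Phi$ has $n$ rows and independent random sign entries, $T$ is a bounded set and $\xi$ is a standard Gaussian vector, then
\[
\mathbb E\sup_{w\in T}\big|\norm2{\Phi w}-\sqrt n\,\norm2w\big|\le C_1\,\mathbb E\sup_{w\in T}|\langle\xi,w\rangle|
\]
for an absolute constant $C_1$. Let $X_1$ have $p\ge2$ columns of norm at most $1$, and let $T$ be the image of the unit $\ell_1$-ball under $X_1$. The last expectation is then at most $\sqrt{2\log(2p)}$. By Markov's inequality, there is an absolute integer $C_0\ge1$ such that, with probability at least $0.9$, the matrix $X=\Phi X_1/\sqrt n$ satisfies
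\begin{equation}\label{dev}
\big|\norm2{X\gamma}-\norm2{X_1\gamma}\big|\le C_0\sqrt{\frac{\log p}n}\,\norm1\gamma\qquad\text{for all }\gamma\in\R^p .
\end{equation}
We set $c_0=(6C_0)^{-2}$.

\begin{lemma}\label{lem:normalize}
Let $A'$ be a rational matrix with $p_0$ columns of squared norm at most $1/2$. Let $R=32k^6$ and $p\ge Rp_0$, and let $n\ge100C_0^2\log p$ be a perfect square. One can sample $X\in\mathbb Q^{n\times p}$ in polynomial time so that:
\begin{enumerate}
\item[(a)] if $A'$ is $s$-degenerate, then $X$ is $Rs$-degenerate;
\item[(b)] if $A'$ satisfies $\UDP(n,\kappa_0/2,4k^3)$, then $X$ is good with probability at least $0.9$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\gamma\in\R^p$ as $(\gamma^1,\dots,\gamma^R,\gamma')$, with $\gamma^1,\dots,\gamma^R\in\R^{p_0}$. Put
\[
x=\gamma^1+\dots+\gamma^R,\qquad
\tilde\gamma=\Big(\gamma^1-\frac xR,\dots,\gamma^R-\frac xR,\gamma'\Big),\qquad
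X_1\gamma=\Big(\frac{\tilde\gamma}2,\,A'x\Big).
\]
The columns of $X_1$ have squared norm at most $3/4$. Let $X=\Phi X_1/\sqrt n$. If $A'x_0=0$, then $(x_0,\dots,x_0,0)$ lies in the kernel of $X$, which proves (a).

For (b), let $|S|=s\le n$. Let $R\omega_i$ be the number of copies of the $i$th coordinate of $\R^{p_0}$ that belong to $S$. Then $0\le\omega_i\le1$ and $\omega:=\sum_i\omega_i\le s/R$. Also
\[
\norm1{\gamma_S}\le\sqrt s\,\norm2{\tilde\gamma}+\sum_i\omega_i|x_i| .
\]
If $\omega\ge1$, the last sum is at most the sum of the $\lceil\omega\rceil\le2\omega$ largest values $|x_i|$. If $\omega<1$, it is at most $\omega\norm\infty x$, and $\omega\le\sqrt\omega$. In both cases the hypothesis on $A'$ gives
\[
\sum_i\omega_i|x_i|\le4k^3\sqrt{2\omega}\,\norm2{A'x}+\frac{\kappa_0}2\norm1x
\le\sqrt s\,\norm2{A'x}+\frac{\kappa_0}2\norm1\gamma .
\]
Since $\norm2{\tilde\gamma}+\norm2{A'x}\le\sqrt5\,\norm2{X_1\gamma}$, the matrix $X_1$ satisfies $\UDP(n,\kappa_0/2,3)$.

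On the event \eqref{dev}, the columns of $X$ have norm at most $\sqrt3/2+0.1<1$, and
\[
\norm1{\gamma_S}\le3\sqrt s\,\norm2{X\gamma}+\Big(\frac{\kappa_0}2+3C_0\sqrt{\frac{s\log p}n}\Big)\norm1\gamma .
\]
The coefficient of $\norm1\gamma$ is at most $\kappa_0$ when $s\le c_0\kappa_0^2n/\log p$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:fields}]
Consider an instance of the clique problem with $N$ vertices. By adding vertices adjacent to all the others, we may assume that $k=2^\nu\ge2$. Put $\eta=\kappa_0/(30k^2)$ and $R=32k^6$. Below, $N$ is assumed to exceed a computable function of $k$. Smaller instances are solved by exhaustive search, in time bounded by a computable function of $k$.

We choose the scheme and the format as follows.
\begin{itemize}
\item In regime (i), use Theorem \ref{thm:schemes}(i), with $p=N^5$ and $n=\lfloor N^{1/(6\nu)}\rfloor^2$. For large $N$ we have $n\le p\le n^{20\nu}\le n^{g(p)}$ and $Rk^2|\T|\le g(p)$.
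\item In regime (ii), fix an even $r\ge4$ with $5/(r-2)\le\epsilon$. Use Theorem \ref{thm:schemes}(ii), with $p=N^{r+3}$ and $n=N^{r-2}$. Then $n\le p\le n^{1+\epsilon}$, and $Rk^2|\T|\le(\log p)^{g(p)}$ for large $N$.
\end{itemize}
In both regimes $n$ is a perfect square, and for large $N$,
\[
100C_0^2\log p\le n\le\eta K,\qquad Rk^2|\T||Y|\le p .
\]

Let $A$ be given by Theorem \ref{thm:matrix}, and put $A'=A/(2k\sqrt b)$. This matrix is rational, and its columns have squared norm at most $1/2$. If the graph has a $k$-clique, then $A'$ is $k^2|\T|$-degenerate. If it has none and (O2) holds, then $A'$ satisfies $\UDP(n,\kappa_0/2,4k^3)$.

Lemma \ref{lem:normalize} now produces a design $X$. It is always $s$-degenerate in the first case, and it is good with probability at least $0.89$ in the second. The construction takes time $N^{O(1)}$, with an exponent that does not depend on $k$. A test as in Theorem \ref{thm:main}, repeated a constant number of times, would therefore contradict (W).

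For Theorem \ref{thm:fields}, take $\kappa_0=1/4$ and append to $A$ a diagonal identity block so that it has exactly $p$ columns. This does not change the supports of the kernel vectors. A clique gives a $0/1$ kernel vector with at most $k^2|\T|\le s$ ones. If there is no clique and (O2) holds, every nonzero kernel vector over every field has more than $n$ nonzero entries.

In regime (i) we have $n\ge p^{1/g(p)}$. Moreover $k^2|\T|$ is a computable function of $k$ alone, and $n\ge F(k^2|\T|)$ for large $N$. This gives both assertions of (i). In regime (ii) we have $n\ge p^{1-\epsilon}$, and the construction is deterministic. This gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $\kappa_0\le1/(2+2L)$. On a good design, \eqref{udp} gives the nullspace property of order $S_0$, and hence a spark larger than $S_0$. If $\norm1{\gamma_{S^c}}\le L\norm1{\gamma_S}$, then $\kappa_0\norm1\gamma\le\frac12\norm1{\gamma_S}$, so \eqref{udp} also gives $\phi(S_0,L)\ge1/6$. On an $s$-degenerate design, all three quantities are at most $s$. In regime (ii) of Theorem \ref{thm:main},
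\[
\lfloor S_0\rfloor/s\ge p^{1/(1+\epsilon)-o(1)}>p^{1-\epsilon}
\]
for large $p$. An approximation within the factor $p^{1-\epsilon}$ would thus separate the two cases.
\end{proof}

\end{document}
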